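\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\Y}{\varUpsilon}
\newcommand{\UU}{{\bm U}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title[Strong convergence and the choice of metrics]{Strong convergence
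of Split-Douglas-Rachford and Split-ADMM depends on the metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we determine how the strong convergence of the
Split-Douglas-Rachford algorithm (SDR) depends on its primal and dual
metrics. The main result is that the weight of a single coordinate can
decide between strong and merely weak convergence, in an essentially
arbitrary way: for every $G_\delta$ set $\Theta\subset\RPP$, there is a
convex function on $\ell^2$ whose proximal iterates in the metric
$\diag(m,1,1,\ldots)$ converge strongly from every point if and only if
$m\in\Theta$. This leads to a complete classification in infinite
dimensions. Two pairs of metrics make SDR strongly convergent on the
same convex problems exactly when they differ by two scalar factors, and
on the same monotone inclusions exactly when these factors are equal.
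For Split-ADMM with the factorization $M=M^{1-\eta}M^{\eta}$ on
$\ell^2$, the sets of exponents giving strong convergence are exactly
the $G_\delta$ subsets of $[0,1]$. An analogous statement holds for the
step-size of Douglas-Rachford splitting. We also exhibit a convex
problem on which strong convergence fails for every choice of metrics.
\end{abstract}

\maketitle

\section{Introduction}

In this paper we ask whether the metrics of a splitting method affect
the topology in which it converges. The setting is the following.

\begin{pro}\label{pro:main}
Let $L\colon\HH\to\G$ be a non-zero bounded linear operator between real
Hilbert spaces, and let $A$ and $B$ be maximally monotone operators on
$\HH$ and $\G$, respectively. Find a point in the Kuhn-Tucker set
\[
\bm Z=\menge{(x,u)\in\HH\times\G}{-L^*u\in Ax,\ Lx\in B^{-1}u},
\]
under the assumption that $\bm Z\neq\varnothing$.
\end{pro}

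We call the problem \emph{convex} when $A$ and $B$ are subdifferentials
of proper lower semicontinuous convex functions. A \emph{metric} is a
bounded, self-adjoint, strongly monotone linear operator. A pair
$(\Y,\Sigma)$ of metrics on $\HH$ and $\G$ is \emph{admissible} if
$\Y^{-1}-L^*\Sigma L$ is monotone. Brice\~no-Arias and Rold\'an
\cite{BR} solve Problem~\ref{pro:main} with the following method.

\begin{algo}[Split-Douglas-Rachford (SDR)]\label{alg:SDR}
Given an admissible pair $(\Y,\Sigma)$ and $(x_0,u_0)\in\HH\times\G$,
iterate
\begin{equation}\label{e:SDR}
(\forall n\in\N)\quad
\left\lfloor
\begin{array}{l}
v_n=J_{\Sigma B^{-1}}(u_n+\Sigma Lx_n)\\
x_{n+1}=J_{\Y A}(x_n-\Y L^*v_n)\\
u_{n+1}=v_n+\Sigma L(x_{n+1}-x_n).
\end{array}
\right.
\end{equation}
\end{algo}

This scheme contains Douglas-Rachford splitting (DRS) \cite{LM} and the
primal-dual methods of \cite{CP,PC}. By \cite[Theorem~3.3]{BR}, which
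extends \cite{Svaiter}, every orbit satisfies
\begin{equation}\label{e:BR}
\sum_{n\in\N}\|(x_{n+1},u_{n+1})-(x_n,u_n)\|^2<+\infty
\quad\text{and}\quad
(x_n,u_n)\rightharpoonup(\hat x,\hat u)\in\bm Z.
\end{equation}
The same article derives Split-ADMM (SADMM), in which the linear
operator is factored into an explicit part and an implicit part. Its
experiments compare the factorizations $M=M^{1-\eta}M^\eta$, which run
from a fully explicit method ($\eta=0$) to ADMM ($\eta=1$).

The convergence in \eqref{e:BR} need not be strong. Counterexamples are
known for gradient flows \cite{Baillon}, the proximal point algorithm
\cite{BBDHV,Guler}, alternating projections \cite{Hundal}, and DRS
\cite{BuiC}. Recent ones cover DRS for normal cones \cite{BLW} and FISTA
\cite{BT}. Each of them is set in one fixed inner product. In the
opposite direction, the theory of asymptotic equivalence
\cite{AP,Guler,Passty} shows that, for a convex function, the strong
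convergence of all proximal orbits does not depend on the constant
step-size.

A user of SDR or SADMM chooses much more than a step-size. Let us call
an admissible pair \emph{strong} for a given problem if
$((x_n,u_n))_{n\in\N}$ converges strongly from every starting point. If
one pair is strong, must the others be? In particular, can the
factorization in SADMM create or destroy strong convergence? Since all
metrics define the same topology, one may expect the choice to be
irrelevant. To our knowledge the question has not been considered, even
for the proximal point algorithm.

We show that only rescalings are irrelevant. The core of the paper is
Theorem~\ref{t:core}: the weights $m$ for which $\diag(m,1,1,\ldots)$
makes the proximal point algorithm strongly convergent can form any
prescribed $G_\delta$ set. From it we obtain, in infinite-dimensional
spaces and for every $L$, the following results.
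\begin{enumerate}
\item The pairs $(\Y,\Sigma)$ and $(\Y',\Sigma')$ are strong for the
same convex problems if and only if $(\Y',\Sigma')=(s\Y,t\Sigma)$ for
some $s,t>0$. They are strong for the same monotone problems if and only
if, in addition, $s=t$ (Theorem~\ref{t:class}).
\item In separable spaces, the ratios $s/t$ for which $(s\Y,t\Sigma)$ is
strong form a $G_\delta$ set, and every $G_\delta$ set occurs
(Theorem~\ref{t:steps}).
\item There is a convex problem for which no admissible pair is strong
(Proposition~\ref{p:none}).
\end{enumerate}

A second contribution concerns SADMM. We prove that the sets of
exponents $\eta$ giving strong convergence are exactly the $G_\delta$
subsets of $[0,1]$ (Theorem~\ref{t:admm}). For instance, there is a
convex problem on which both ADMM and the explicit method can fail to
converge strongly, while the split $\eta=1/2$ always converges strongly.
There is another on which the good exponents are the irrational ones,
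and there is none on which they are the rational ones.

Section~\ref{s:prel} collects notation and basic estimates, and
Section~\ref{s:core} contains the main construction. We apply it to SDR
and DRS in Section~\ref{s:SDR}, and to SADMM in Section~\ref{s:admm}.

\section{Notations and Preliminaries}\label{s:prel}

Our notation follows \cite{BC}. In particular, $J_A=(\id+A)^{-1}$,
$\Gamma_0(\HH)$ is the class of proper lower semicontinuous convex
functions, and $d_D$ and $N_D$ are the distance function and the normal
cone of a set $D$. A $G_\delta$ set is a countable intersection of open
sets. For a metric $W$, we write $\scal{x}{y}_W=\scal{x}{Wy}$, we denote
the associated norm by $\|\cdot\|_W$, and we let $P_D^W$ be the
projection onto $D$ in this norm. For $f\in\Gamma_0(\HH)$, the operator
$\prox_f^W$ is defined by
\begin{equation}\label{e:prox}
p=\prox_f^Wx\quad\Leftrightarrow\quad W(x-p)\in\partial f(p).
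\end{equation}
It is nonexpansive for $\|\cdot\|_W$, and its fixed points are the
minimizers of $f$. We say that $W$ is \emph{strong for $f$} if the
iterates of $\prox_f^W$ converge strongly from every point. If
$f=+\infty$ outside a closed subspace, this property depends only on the
restrictions of $f$ and $\scal{\cdot}{\cdot}_W$ to that subspace.

If $f\ge f(0)=0$, the classical estimate of \cite{Guler} reads
\begin{equation}\label{e:rate}
(\forall n\ge1)\quad f\big((\prox_f^W)^nx\big)\le\|x\|_W^2/(2n).
\end{equation}
If $h$ is convex and $\beta$-Lipschitz, then \eqref{e:prox} gives
$\prox_{f+h}^Wx=\prox_f^W(x-W^{-1}v)$ for some $v$ with $\|v\|\le\beta$.
Hence
\begin{equation}\label{e:pert}
\|\prox_{f+h}^Wx-\prox_f^Wx\|_W\le\beta\|W^{-1}\|^{1/2}.
\end{equation}

On $\HH\oplus\G$ we use the monotone operator
$\bm M\colon(x,u)\mapsto(Ax+L^*u)\times(B^{-1}u-Lx)$ and the metric
$\UU\colon(x,u)\mapsto(\Y^{-1}x,\Sigma^{-1}u)$. To an orbit of
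\eqref{e:SDR} we attach
\begin{equation}\label{e:not}
\bm z_n=(x_n,u_n),\quad \bm y_n=(x_{n+1},v_n),\quad
\bm d_n=\bm z_{n+1}-\bm z_n,\quad
c_n=\scal{\bm d_n}{\bm z_{n+1}-\bm y_n}_\UU.
\end{equation}
The first three items below are variants of estimates in
\cite[Section~3]{BR}; see also \cite{LFP} for the use of $\UU$.

\begin{prop}\label{p:basic}
In the context of Algorithm~\ref{alg:SDR}, the following hold.
\begin{enumerate}
\item\label{b1} $-\UU\bm d_n\in\bm M\bm y_n$ and
$\|\bm z_{n+1}-\bm y_n\|_\UU\le\|\bm d_n\|_\UU$ for every $n\in\N$.
\item\label{b2} $\sum_{n=0}^Nc_n\le\frac12\|\bm d_0\|_\UU^2$ for every
$N\in\N$.
\item\label{b3} The map $\bm z_0\mapsto\bm z_1$ is nonexpansive for
$\|\cdot\|_\UU$ and fixes the points of $\bm Z$.
\item\label{b4} If $\HH$ and $\G$ are separable, the strong pairs form a
$G_\delta$ subset of the admissible pairs, for the operator norm.
\end{enumerate}
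\end{prop}

\begin{proof}
\ref{b1}: Set $\Delta_n=x_{n+1}-x_n$. By \eqref{e:SDR},
\begin{equation}\label{e:ab}
a_n:=-\Y^{-1}\Delta_n-L^*v_n\in Ax_{n+1},\qquad
b_n:=\Sigma^{-1}(u_n-u_{n+1})+Lx_{n+1}\in B^{-1}v_n,
\end{equation}
which is the inclusion. The inequality follows from admissibility, since
$\bm z_{n+1}-\bm y_n=(0,\Sigma L\Delta_n)$.

\ref{b2}: Set $V=\Y^{-1}-L^*\Sigma L$. Then
$a_n=-V\Delta_n-L^*u_{n+1}$ and $c_n=\scal{u_{n+1}-u_n}{L\Delta_n}$. For
$n\ge1$, the inequality $\scal{a_n-a_{n-1}}{\Delta_n}\ge0$ gives
\[
c_n\le\scal{V(\Delta_{n-1}-\Delta_n)}{\Delta_n}
\le\tfrac12\scal{V\Delta_{n-1}}{\Delta_{n-1}}
-\tfrac12\scal{V\Delta_n}{\Delta_n}.
\]
Moreover,
$2c_0\le\|u_1-u_0\|_{\Sigma^{-1}}^2+\|L\Delta_0\|_\Sigma^2
=\|\bm d_0\|_\UU^2-\scal{V\Delta_0}{\Delta_0}$. It remains to sum.

\ref{b3}: Points of $\bm Z$ are fixed by \eqref{e:SDR}. Mark a second
orbit with primes and set $(x,u)=\bm d_0-\bm d_0'$. By \ref{b1},
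$\scal{\bm d_0-\bm d_0'}{\bm y_0-\bm y_0'}_\UU\le0$, and therefore
\[
\|\bm z_1-\bm z_1'\|_\UU^2-\|\bm z_0-\bm z_0'\|_\UU^2
\le2\scal{u}{Lx}-\|(x,u)\|_\UU^2\le0.
\]

\ref{b4}: By \ref{b3} and \eqref{e:BR}, an orbit converges strongly if
and only if $\inf_nd_{\bm Z}(\bm z_n)=0$, and the starting points with
this property form a closed set. Thus a pair is strong if and only if,
for every $\bm z_0$ in a fixed countable dense set and every $k\ge1$,
there is $n$ with $d_{\bm Z}(\bm z_n)<1/k$. It suffices to check that
$\bm z_n$ depends continuously on $(\Y,\Sigma)$. If $p=J_{\Y A}x$ and
$a=\Y^{-1}(x-p)$, then $p=J_{\Y'A}(x+(\Y'-\Y)a)$. Since $J_{\Y'A}$ is
nonexpansive for $\|\cdot\|_{(\Y')^{-1}}$, the map
$(\Y,x)\mapsto J_{\Y A}x$ is continuous. The same holds for
$J_{\Sigma B^{-1}}$.
\end{proof}

\section{Changing the weight of one coordinate}\label{s:core}

Let $(e_i)_{i\in\N}$ be the canonical basis of $\ell^2$ and write
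$x(i)=\scal{x}{e_i}$. For $m>0$, set $W_m=\diag(m,1,1,\ldots)$. We use
the same notation in $\R^{n+1}$. A closed convex cone is
\emph{elementary} if it is a half-space or if it contains the line
$\R e_0$.

The first proposition builds one convex function whose proximal iterates
enforce a list of constraints one after another, in every metric at
once.

\begin{prop}\label{p:sim}
Let $(h_j)_{j\ge1}$ be nonnegative convex $1$-Lipschitz functions on
$\ell^2$ vanishing at $0$. Set $S_0=\ell^2$ and
$S_j=\{h_1=\cdots=h_j=0\}$. Suppose that, for every $j$ and every
bounded sequence $(y_n)_{n\in\N}$,
\begin{equation}\label{e:reg}
(h_1+\cdots+h_j)(y_n)\to0\quad\Rightarrow\quad d_{S_j}(y_n)\to0.
\end{equation}
Then there are $\varepsilon_j>0$ with $\sum_j\varepsilon_j\le1$ such
that the functions $\varphi=\sum_{i\ge1}\varepsilon_ih_i$ and
$\varphi_j=\sum_{i\le j}\varepsilon_ih_i$ have the following properties
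for every metric $W$.
\begin{enumerate}
\item\label{s1} The strong limit $R_jx=\lim_n(\prox_{\varphi_j}^W)^nx$
exists for every $x$, and $R_j$ is a $\|\cdot\|_W$-nonexpansive
retraction onto $S_j$.
\item\label{s2} Call $(r_j)_{j\ge j_0}$ a \emph{chain} if
$r_j=R_jr_{j-1}$ for all $j>j_0$. Then $W$ is strong for $\varphi$ if
and only if every chain whose first term has finite support converges
strongly.
\item\label{s3} Let $s,m>0$. Suppose that $h_j=\max\{d_D-o,0\}$, where
$D$ is elementary and $o\ge0$, and that both $x$ and $x'=P_D^{W_m}x$ lie
in $S_{j-1}$. Then
\[
\|R_jx-x'\|_W\le C\big(o+\|(W-sW_m)(x-x')\|\big),
\]
where $C$ depends only on $W$, $s$, and $m$.
\end{enumerate}
\end{prop}

\begin{proof}
Set $\varepsilon_1=1/2$. Given $\varepsilon_1,\ldots,\varepsilon_j$, use
\eqref{e:reg} to choose an integer $n_j\ge1$ such that
\begin{equation}\label{e:nj}
\|y\|\le j\ \text{ and }\ \varphi_j(y)\le j/n_j
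\quad\Rightarrow\quad d_{S_j}(y)\le2^{-j},
\end{equation}
and set $\varepsilon_{j+1}=\min\{\varepsilon_j/2,2^{-j}/n_j\}$. Then
$\varphi-\varphi_j$ is $(2^{1-j}/n_j)$-Lipschitz.

\ref{s1}: Let $y_n=(\prox_{\varphi_j}^W)^nx$. This sequence is bounded,
so $d_{S_j}(y_n)\to0$ by \eqref{e:rate} and \eqref{e:reg}. Since the
points of $S_j$ are fixed,
\begin{equation}\label{e:fejer}
(\forall k\in\N)\quad\|y_{n+k}-y_n\|_W\le2\|W\|^{1/2}d_{S_j}(y_n).
\end{equation}
Hence $(y_n)_{n\in\N}$ converges strongly to a point of $S_j$, and the
assertion follows.

\ref{s2}: Set $Q_j=(\prox_\varphi^W)^{n_j}$ and fix a closed
$\|\cdot\|_W$-ball centered at $0$. It is invariant under $Q_j$ and
$R_j$. For $j$ large and $x$ in the ball, \eqref{e:rate} shows that
\eqref{e:nj} applies to $y=(\prox_{\varphi_j}^W)^{n_j}x$. We compare $y$
with $R_jx$ by \eqref{e:fejer}, and with $Q_jx$ by applying
\eqref{e:pert} $n_j$ times. This gives $\|Q_jx-R_jx\|_W\le C2^{-j}$ on
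the ball, for all $j$ after enlarging $C$. By nonexpansiveness,
\begin{equation}\label{e:QR}
(\forall j>i)\quad
\|Q_j\cdots Q_{i+1}x-R_j\cdots R_{i+1}x\|_W\le C2^{-i}.
\end{equation}
If $W$ is strong for $\varphi$, then every chain stays, from index $i$
on, within $C2^{-i}$ of a strongly convergent sequence. It is therefore
a Cauchy sequence. Conversely, suppose that the chains with finitely
supported first term converge strongly. By density and nonexpansiveness,
all chains do. Then \eqref{e:QR} shows that $(Q_j\cdots Q_1x)_{j\ge1}$
is a Cauchy sequence and that its limit lies in
$\bigcap_jS_j=\argmin\varphi$. The proximal orbit of $x$ has a
subsequence converging strongly to a fixed point, so it converges
strongly.

\ref{s3}: We may assume that $x\notin D$. There is a unit vector $\nu$
such that $W_m(x-x')$ is a positive multiple of $\nu$ and
$\scal{\nu}{\cdot}\le d_D$, with equality on $[x,x']$. Indeed, for a
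half-space we take the outer normal. If $\R e_0\subset D$, then $x'$ is
also the usual projection of $x$, the vector $x-x'$ is orthogonal to
$e_0$, and we take $\nu=(x-x')/\|x-x'\|$.

Let $x''$ be the point of $[x,x']$ closest to $x$ at which $d_D\le o$.
Then $x''\in S_j$. Since $x'=P_D^{W_m}x''$, we have
$\|x''-x'\|_{W_m}\le\|W_m\|^{1/2}o$. This settles the case $x''=x$.
Otherwise, since $[x,x']\subset S_{j-1}$, we have
$\varepsilon_j\nu\in\partial\varphi_j(y)$ for every $y\in[x,x'']$, and
$[0,\varepsilon_j]\nu\subset\partial\varphi_j(x'')$. Cut the segment at
points $x=y_0,y_1,\ldots,y_k=x''$, using steps
$-\varepsilon_j(sW_m)^{-1}\nu$ and a possibly shorter last step. Then
$sW_m(y_l-y_{l+1})\in\partial\varphi_j(y_{l+1})$, that is,
\[
y_{l+1}=\prox_{\varphi_j}^W\big(y_l-W^{-1}(W-sW_m)(y_l-y_{l+1})\big).
\]
All the steps have the same direction, and $x''$ is a fixed point. Hence
$\|R_jx-x''\|_W\le\|W^{-1}(W-sW_m)(x-x'')\|_W$, and the estimate
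follows.
\end{proof}

The next proposition is the key step. It carries $e_1$ to a multiple of
$e_n$, and the factor depends on $m$ in a prescribed way, although the
coordinate weighted by $m$ remains arbitrarily small. The idea is to
divide the vector into many small parts and to send these through the
coordinate $e_0$ one at a time.

\begin{prop}\label{p:cell}
Let $I\subset\RPP$ be a compact interval and let $F\subset I$ be closed.
There is a continuous function $\gamma\colon I\to[0,1]$ with
$\gamma^{-1}(\{1\})=F$ such that, for every $\varepsilon>0$, there are
$n\ge2$ and elementary cones $D_1,\ldots,D_J$ in $\R^{n+1}$ with the
following properties. For $m\in I$, set $r_0=e_1$ and
$r_j=P_{D_j}^{W_m}r_{j-1}$.
\begin{enumerate}
\item\label{c1}
$\bigcap_{j=1}^J(D_j+[-o,o]e_0)=\left[0,+\infty\right[e_n+[-o,o]e_0$ for
every $o\ge0$.
\item\label{c2} Each $r_j$ lies in $D_1\cap\cdots\cap D_j$, has
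nonnegative coordinates, and satisfies $r_j(0)\le\varepsilon$.
\item\label{c3} $\|r_J-\gamma(m)e_n\|\le\varepsilon$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1: the function $\gamma$.} Set $\lambda=2+1/\min I$. For
$m\in I$, set
\[
\rho=\frac{m}{m+1}\quad\text{and}\quad
\zeta(m)=\bigg(1,\sqrt{\lambda+\frac{\rho}{1+\rho}},
\sqrt{\frac1{1+\rho}}\,\bigg)\in\R^3.
\]
The map $\zeta$ is injective, and its values lie on the circle
$\{\zeta_1=1,\ \zeta_2^2+\zeta_3^2=\lambda+1\}$. Let $\Gamma$ be the
convex cone generated by $\zeta(F)\cup\{0\}$. It is closed, and its
section $\{\zeta_1=1\}$ is the convex hull of $\zeta(F)$. The points of
a circle are extreme points of its disc, so $\zeta(m)\in\Gamma$ if and
only if $m\in F$. Hence
$\gamma(m)=\|P_\Gamma^{\id}\zeta(m)\|/\sqrt{\lambda+2}$ is continuous,
takes values in $[0,1]$, and equals $1$ exactly on $F$.

\emph{Step 2: transfers.} Let $p=\scal{\mathsf p}{\cdot}$ and
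$q=\scal{\mathsf q}{\cdot}$, where $\mathsf p$ and $\mathsf q$ are
non-zero and have disjoint supports. Given $k\ge1$, the \emph{transfer}
$p\to q$ is the list of half-spaces
\begin{equation}\label{e:transfer}
\{p\sin\theta_l\le q\cos\theta_l\},\qquad
\theta_l=\frac{l\pi}{2k},\quad l=0,\ldots,k.
\end{equation}
Their intersection is $\{p\le0\le q\}$. After normalization,
$W_m^{-1}\mathsf p$ and $W_m^{-1}\mathsf q$ are orthonormal for
$\scal{\cdot}{\cdot}_{W_m}$. The components of $x$ along them are
\[
\alpha=p(x)/\|\mathsf p\|_{W_m^{-1}}\quad\text{and}\quad
\beta=q(x)/\|\mathsf q\|_{W_m^{-1}},
\]
and the $W_m$-projections onto \eqref{e:transfer} modify only these
components. In the quadrant $\alpha,\beta\ge0$, the $l$th half-space
consists of the origin and the points of polar angle at least
$\vartheta_l$, where
$\tan\vartheta_l=(\|\mathsf p\|_{W_m^{-1}}/\|\mathsf q\|_{W_m^{-1}})
\tan\theta_l$. Here $\vartheta_0=0$, $\vartheta_k=\pi/2$, and
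$\vartheta_l-\vartheta_{l-1}=O(1/k)$ uniformly on $I$.

Start in this quadrant and project successively. The $l$th projection
either does nothing or raises the angle to $\vartheta_l$, and it
multiplies the radius by at least $\cos(\vartheta_l-\vartheta_{l-1})$.
Thus $\alpha$ decreases to $0$, $\beta$ increases, and each point lies
in the half-spaces of \eqref{e:transfer} already used. The total effect
is
\begin{equation}\label{e:effect}
(\alpha,\beta)\mapsto\big(0,\chi\sqrt{\alpha^2+\beta^2}\,\big),
\qquad 1-O(1/k)\le\chi\le1.
\end{equation}
We call \eqref{e:effect} with $\chi=1$ the \emph{ideal} transfer. It is
nonexpansive for $\|\cdot\|_{W_m}$. Hence, along a fixed finite list of
transfers, the points reached at the end of each transfer tend to the
ideal ones as $k\to+\infty$, uniformly on $I$.

\emph{Step 3: the passage through $e_0$.} Let $N\ge1$ and $n=4N+3$.
Write $\xi=x(0)$, $\xi_{\rm in}=x(1)$, and $\xi_{\rm out}=x(n)$. Name
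the other coordinates $\omega$ and $(a_i,b_i,c_i,d_i)_{1\le i\le N}$.
Our list of cones begins with the transfer
\begin{equation}\label{e:first}
\xi_{\rm in}\to\omega+\frac1{\sqrt N}\sum_{i=1}^N(a_i+\sqrt\lambda\,b_i).
\end{equation}
It continues, for $i=1,\ldots,N$ in turn, with the three transfers
\begin{equation}\label{e:three}
a_i\to\xi,\qquad \xi-c_i\to d_i,\qquad b_i\to c_i.
\end{equation}
Projections onto cones are positively homogeneous, so we may start from
$\sqrt{\lambda+2}\,e_1$ and rescale at the end. By induction, each
transfer starts with $p,q\ge0$ and all coordinates remain nonnegative.
For the middle transfer in \eqref{e:three}, note that it starts with
$c_i=d_i=0$, and that $c_i$ increases while $\xi-c_i$ decreases to $0$.

We compute the ideal points. After \eqref{e:first}, we have $\omega=1$,
$a_i^2=1/N$, and $b_i^2=\lambda/N$. Let $\xi_i$ be the value of $\xi$
after $a_i\to\xi$, and set $\xi_0=0$. In the middle transfer,
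$\|\mathsf p\|_{W_m^{-1}}^2=1+1/m=1/\rho$, so it ends with
$\xi=c_i=\rho\xi_i$ and $d_i^2=\rho\xi_i^2$. Consequently,
$m\xi_i^2=m\rho^2\xi_{i-1}^2+1/N$. Since $m(1-\rho)=\rho$, the values
after \eqref{e:three} satisfy
\begin{equation}\label{e:values}
\xi_i^2=\frac{1-\rho^{2i}}{N\rho(1+\rho)}\le\frac{\lambda-1}{N},\qquad
d_i^2=\frac{1-\rho^{2i}}{N(1+\rho)},\qquad
c_i^2=\frac\lambda N+\rho d_i^2\ge\frac\lambda N.
\end{equation}

For $k$ large, the constraints $p\le0\le q$ of every completed transfer
remain satisfied. The inequalities $q\ge0$ hold because the coordinates
are nonnegative. The coordinates $\xi_{\rm in}$, $a_i$, and $b_i$ stay
at $0$ once they have been emptied. The inequality $\xi\le c_i$ holds
during $b_i\to c_i$, since $c_i$ increases. It holds afterwards by the
strict gap in \eqref{e:values}, since $\xi$ is monotone within each
transfer. For the same reason, $\xi^2\le\lambda/N$ throughout.

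Let $\Lambda\colon\R^3\to\R^{n+1}$ be the linear isometry which sends
$(\zeta_1,\zeta_2,\zeta_3)$ to the point with $\omega=\zeta_1$,
$c_i=\zeta_2/\sqrt N$, $d_i=\zeta_3/\sqrt N$, and all other coordinates
zero. We use \eqref{e:values}, the inequality
$|\sqrt a-\sqrt b|^2\le|a-b|$, and the boundedness of $\sum_i\rho^{2i}$
on $I$. They show that the last ideal point is at distance $O(N^{-1/2})$
from $\Lambda\zeta(m)$, uniformly on $I$.

\emph{Step 4: the last cones.} We append the elementary cones
$\{\xi\le0\}$ and $\Lambda(\Gamma)+\R e_0+\R e_n$. The first projection
sets $\xi=0$. The second produces a point $y\in\Lambda(\Gamma)$. Both
points have nonnegative coordinates and satisfy
$\xi=\xi_{\rm in}=a_i=b_i=0$, so they lie in all the preceding cones. By
choosing first $N$ and then $k$ large, we make $\|y\|$ as close as we
wish to $\sqrt{\lambda+2}\,\gamma(m)$, uniformly on $I$.

Finally, we append the cones \eqref{e:transfer} with $q=\xi_{\rm out}$
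and with $p$ the Euclidean norm of $(x(1),\ldots,x(n-1))$. They are
convex and contain $\R e_0$. By rotational symmetry, the successive
projections of $y$ remain in the quadrant generated by $y$ and $e_n$,
where they behave as in Step~2. All the earlier cones contain this
quadrant. The last point is $\chi\|y\|e_n$, with $1-O(1/k)\le\chi\le1$.
This proves \ref{c2} and \ref{c3} for $N$ and then $k$ large. Assertion
\ref{c1} holds because every cone contains $e_n$, and the list includes
$\{\xi\ge0\}$, $\{\xi\le0\}$, $\{\xi_{\rm out}\ge0\}$, and
$\{x(1)=\cdots=x(n-1)=0\}$.
\end{proof}

\begin{teo}\label{t:core}
Let $\Theta\subset\RPP$ be a $G_\delta$ set. There are a convex
$1$-Lipschitz function $\varphi\colon\ell^2\to\R$ with
$\argmin\varphi=\{0\}$ and a sequence $(\delta_i)_{i\ge1}$ in
$\left]0,1/2\right]$ such that, whenever $s,m>0$ and
$|w_i-1|\le\delta_i$ for all $i\ge1$,
\[
W=s\diag(m,w_1,w_2,\ldots)\ \text{ is strong for }\varphi
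\quad\Leftrightarrow\quad m\in\Theta.
\]
\end{teo}

\begin{proof}
\emph{Step 1: the factors.} Write $\Theta=\bigcap_{l\in\N}\Theta_l$,
where the $\Theta_l\subset\RPP$ are open and decreasing. Set
$\psi_l(m)=\min\{1/m,d_{\R\setminus\Theta_l}(m)\}\in[0,1]$ for $m>0$.
For $(l,i)\in\N^2$, consider the compact set
$\{2^{-i-1}\le\psi_l\le2^{-i}\}$ and its open neighborhood
$\{2^{-i-2}<\psi_l<2^{1-i}\}$. Enumerate these pairs as
$(X_p,O_p)_{p\ge1}$. Each $m\in\Theta$ lies in $X_p$ for infinitely many
$p$, and each $m\notin\Theta$ lies in $O_p$ for only finitely many $p$.

For each $p$, choose a compact interval $I\subset\RPP$ containing
$X_p\cup[1/p,p]$, set $F=I\setminus O_p$, and take $\gamma$ from
Proposition~\ref{p:cell}. By compactness, there is an integer $N_p\ge1$
with $N_p(1-\gamma)\ge1$ on $X_p$. Listing the $p$th triple $N_p$ times,
we obtain a sequence $(I_k,F_k,\gamma_k)_{k\ge1}$. Every $m>0$ belongs
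to $I_k$ for $k$ large and, over these indices,
\begin{equation}\label{e:gains}
\sum_k(1-\gamma_k(m))=+\infty\ \text{ if }m\in\Theta,\qquad
\gamma_k(m)=1\text{ for $k$ large}\ \text{ if }m\notin\Theta.
\end{equation}

\emph{Step 2: the function.} Set $o_0=1/2$ and $i_1=1$. For $k\ge1$,
apply Proposition~\ref{p:cell} to $(I_k,F_k)$ with
$\varepsilon=o_{k-1}/k$. It gives $J_k$ cones in some $\R^{n+1}$. Set
$i_{k+1}=i_k+n-1$ and $o_k=o_{k-1}/(2J_k)$, so that
$J_ko_k\le o_{k-1}\le2^{-k}$. Embed $\R^{n+1}$ as a subspace $E_k$ of
$\ell^2$ by identifying $(e_0,e_1,\ldots,e_n)$ with
$(e_0,e_{i_k},\ldots,e_{i_{k+1}})$, and replace each cone $D$ by
$D+E_k^\perp$. The $k$th \emph{block} is the corresponding list of $J_k$
functions $d_{D+[-o_k,o_k]e_0}$. Since $D$ is elementary, such a
function equals $\max\{d_D-o,0\}$ for some $o\in[0,o_k]$.

Let $(h_j)_{j\ge1}$ be the concatenation of the blocks. Each $h_j$
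depends on finitely many coordinates, so \eqref{e:reg} holds by
compactness. Take $\varphi$ from Proposition~\ref{p:sim}, and set
$\delta_i=o_k$ for $i_k\le i<i_{k+1}$. By
Proposition~\ref{p:cell}\eqref{c1}, for $k\ge2$, the common zero set of
the first $k-1$ blocks is
\begin{equation}\label{e:zero}
\menge{x\in\ell^2}{|x(0)|\le o_{k-1},\ x(1)=\cdots=x(i_k-1)=0,\
x(i_k)\ge0}.
\end{equation}
In particular, $\argmin\varphi=\{0\}$.

\emph{Step 3: the chains.} Fix $W$ as in the statement. Below, $C$
denotes constants depending only on $W$, $s$, and $m$. Let $T_k$ be the
composition of the retractions $R_j$ along the $k$th block. Let $k\ge2$
be such that $m\in I_k$, let $t\in[0,k]$, and let
$r_0,\ldots,r_{J_k}\in E_k$ be the points of Proposition~\ref{p:cell}.
By item \eqref{c2} there, $tr_l$ lies in \eqref{e:zero} and in the first
$l$ cones of the block. Thus Proposition~\ref{p:sim}\eqref{s3} applies
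to each pair $(tr_{l-1},tr_l)$. Moreover, $\|r_l\|_{W_m}\le1$, and
$W-sW_m$ has norm at most $so_k$ on $E_k$. Adding the $J_k$ errors and
using Proposition~\ref{p:cell}\eqref{c3}, we obtain
\begin{equation}\label{e:block}
\|T_k(te_{i_k})-t\gamma_k(m)e_{i_{k+1}}\|\le C(1+t)2^{-k}.
\end{equation}

Consider a chain whose first term has finite support, and let $p_k$ be
its term just before the $k$th block. The $W$-norm does not increase
along the chain. For $k$ large, $p_k$ lies in \eqref{e:zero}. Its
coordinates of index greater than $i_k$ vanish, because $W$ is diagonal
and the previous blocks do not involve them. Hence
$p_k=p_k(0)e_0+t_ke_{i_k}$, where $|p_k(0)|\le2^{-k}$ and $t_k\ge0$ is
bounded. For $k$ large, \eqref{e:block} and the nonexpansiveness of
$T_k$ give
\begin{equation}\label{e:rec}
|t_{k+1}-\gamma_k(m)t_k|\le C(1+t_k)2^{-k}.
\end{equation}

If $m\in\Theta$, then \eqref{e:gains} and \eqref{e:rec} imply $t_k\to0$.
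The chain converges strongly to $0$, and $W$ is strong by
Proposition~\ref{p:sim}\eqref{s2}.

If $m\notin\Theta$, take $l\ge2$ such that $\gamma_k(m)=1$ for all
$k\ge l$, and consider the chain starting at $p_l=e_{i_l}$. Since
$w_i\in[1/2,3/2]$, we have $t_k\le2$, and \eqref{e:rec} holds for all
$k\ge l$. If $l$ is large enough, it gives $t_k\ge1/2$ for all $k\ge l$.
Thus $p_k\rightharpoonup0$ but $p_k\not\to0$, and $W$ is not strong.
\end{proof}

\begin{rem}
\begin{enumerate}
\item The independence of $s$ in Theorem~\ref{t:core} agrees with
\cite{Guler}. The theorem shows that this invariance does not survive a
rank-one perturbation of the metric, however small: take $\Theta=\{1\}$
or $\Theta=\RPP\setminus\{1\}$.
\item Turning a vector through a right angle by many projections, with
little loss of norm, is the device behind \cite{Hundal,KP}. Rapidly
decreasing weights appear in \cite{Baillon}, and nested convex sets are
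used to steer descent methods in \cite{BP}. The new ingredient is
Proposition~\ref{p:cell}. Once a constraint has been enforced it stays
in force, so each block leaves only a narrow interval for $x(0)$. The
transfers \eqref{e:three} let the next block detect $m$ within this
interval, with a factor $\gamma$ that does not depend on its width.
\end{enumerate}
\end{rem}

\section{Strong convergence of Algorithm~\ref{alg:SDR}}\label{s:SDR}

We first identify the harmless changes of metrics. The proof adapts the
comparison of orbits in \cite{AP,Guler,Passty} to the primal-dual
setting.

\begin{prop}\label{p:scale}
In the context of Problem~\ref{pro:main}, let $(\Y,\Sigma)$ and
$(s\Y,t\Sigma)$ be admissible, where $s,t>0$. Suppose that $s=t$ or that
the problem is convex. If one of the two pairs is strong, so is the
other.
\end{prop}

\begin{proof}
By symmetry, assume that $(\Y,\Sigma)$ is strong. We interpolate every
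orbit by setting $\bm z(r)=\bm z_n+(r-n)\bm d_n$ and $\bm y(r)=\bm y_n$
for $r\in\left[n,n+1\right[$. By Proposition~\ref{p:basic}\eqref{b1}, in
the metric of that orbit,
\begin{equation}\label{e:interp}
\|\bm z-\bm y\|_\UU\le2\|\dot{\bm z}\|_\UU
\quad\text{and}\quad
\int_n^{n+1}\Big(\scal{\dot{\bm z}}{\bm z-\bm y}_\UU
+\tfrac12\|\dot{\bm z}\|_\UU^2\Big)dr=c_n.
\end{equation}

\emph{Step 1: rescaling an orbit.} Take an orbit for $(s\Y,t\Sigma)$ and
mark with primes the objects attached to it in \eqref{e:not} and
\eqref{e:ab}. Fix $\hat{\bm z}=(\hat x,\hat u)\in\bm Z$, and set
$\hat a=-L^*\hat u\in A\hat x$ and $\hat b=L\hat x\in B^{-1}\hat u$. The
numbers $\alpha_n=\scal{a_n'-\hat a}{x_{n+1}'-\hat x}$ and
$\beta_n=\scal{b_n'-\hat b}{v_n'-\hat u}$ are nonnegative. They are
summable by Proposition~\ref{p:basic}\eqref{b2}, because
\[
\alpha_n+\beta_n=-\scal{\bm d_n'}{\bm y_n'-\hat{\bm z}}_{\UU'}
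\le c_n'+\tfrac12\|\bm z_n'-\hat{\bm z}\|_{\UU'}^2
-\tfrac12\|\bm z_{n+1}'-\hat{\bm z}\|_{\UU'}^2.
\]
Set $h=(st)^{-1/2}$, and define $\lambda,\mu>0$ by
$\lambda/\mu=\sqrt{s/t}$ and $\max\{\lambda,\mu\}=1$. Let
\[
\Phi(x,u)=\big(\hat x+\mu(x-\hat x),\hat u+\lambda(u-\hat u)\big),\quad
\bm w(r)=\Phi\bm z'(hr),\quad \bm p(r)=\Phi\bm y'(hr).
\]
Suppose that $hr\in\left]n,n+1\right[$. Write
$\bm p(r)=(\tilde x,\tilde v)$, $\tilde a=\hat a+\lambda(a_n'-\hat a)$,
$\tilde b=\hat b+\mu(b_n'-\hat b)$, and $\epsilon(r)=\alpha_n+\beta_n$.
Since $hs\mu=\lambda$ and $ht\lambda=\mu$, \eqref{e:ab} gives
$-\UU\dot{\bm w}(r)=(\tilde a+L^*\tilde v,\tilde b-L\tilde x)$.

We claim that $\scal{\tilde a-a}{\tilde x-x}\ge-\alpha_n$ for every
$(x,a)\in\gra A$. If $s=t$, then $\lambda=\mu=1$ and this follows from
monotonicity. In the convex case, the left-hand side is affine in each
of $\lambda$ and $\mu$, so it suffices to check the corners of
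$[0,1]^2$. At $(0,0)$ and $(1,1)$ we use monotonicity. At $(1,0)$ the
claim reads
\[
\scal{a_n'}{x_{n+1}'-x}+\scal{a}{x-\hat x}
+\scal{\hat a}{\hat x-x_{n+1}'}\ge0,
\]
which is a sum of three subgradient inequalities. The corner $(0,1)$ is
symmetric. The same argument applies to $B^{-1}$. The terms containing
$L$ cancel, and we obtain
\begin{equation}\label{e:enl}
(\forall(\bm q,\bm m)\in\gra\bm M)\quad
\scal{\UU\dot{\bm w}(r)+\bm m}{\bm p(r)-\bm q}\le\epsilon(r).
\end{equation}
By \eqref{e:BR} and \eqref{e:interp}, the function
$\phi=\|\dot{\bm w}\|_\UU^2+\|\bm w-\bm p\|_\UU^2+\epsilon$ is
integrable on $\RPP$.

\emph{Step 2: comparison with an orbit for $(\Y,\Sigma)$.} Let
$\delta>0$. Choose $r_0$ with $hr_0\notin\N$, $\phi(r_0)\le\delta$, and
$\int_{r_0}^{+\infty}\phi\le\delta$, and translate time so that $r_0=0$.
Consider the orbit for $(\Y,\Sigma)$ starting at $\bm z_0=\bm p(0)$. By
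Proposition~\ref{p:basic}\eqref{b2} and by \eqref{e:enl} with
$(\bm q,\bm m)=(\bm y_0,-\UU\bm d_0)$,
\[
\tfrac12\|\bm d_0\|_\UU^2\le\|\bm d_0\|_\UU^2-c_0
=\scal{\bm d_0}{\bm y_0-\bm z_0}_\UU
\le\epsilon(0)+2\|\dot{\bm w}(0)\|_\UU\|\bm d_0\|_\UU.
\]
Hence $\|\bm d_0\|_\UU^2\le16\delta$. Next, \eqref{e:enl} with
$(\bm q,\bm m)=(\bm y,-\UU\dot{\bm z})$, \eqref{e:interp}, and Young's
inequality give, almost everywhere,
\begin{align*}
\frac12\frac{d}{dr}\|\bm z-\bm w\|_\UU^2
&\le\epsilon+\scal{\dot{\bm z}-\dot{\bm w}}
{(\bm z-\bm y)-(\bm w-\bm p)}_\UU\\
&\le\epsilon+\scal{\dot{\bm z}}{\bm z-\bm y}_\UU
+\|\dot{\bm z}\|_\UU\big(\|\bm w-\bm p\|_\UU+2\|\dot{\bm w}\|_\UU\big)
+\|\dot{\bm w}\|_\UU\|\bm w-\bm p\|_\UU\\
&\le\scal{\dot{\bm z}}{\bm z-\bm y}_\UU
+\tfrac12\|\dot{\bm z}\|_\UU^2+4\phi.
\end{align*}
We integrate over $[0,N]$ and use \eqref{e:interp} and
Proposition~\ref{p:basic}\eqref{b2}. This yields
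\[
(\forall N\in\N)\quad
\|\bm z_N-\bm w(N)\|_\UU^2\le\delta+\|\bm d_0\|_\UU^2+8\delta\le25\delta.
\]
Moreover, $\|\bm w(r)-\bm w(N)\|_\UU^2\le\delta$ for $r\in[N,N+1]$.
Since $(\bm z_N)_{N\in\N}$ converges strongly and $\delta$ is arbitrary,
$\bm w$ satisfies the Cauchy criterion at $+\infty$. As $\Phi$ is an
affine isomorphism, $(\bm z_n')_{n\in\N}$ converges strongly.
\end{proof}

Without convexity, the ratio $s/t$ can matter in any way compatible with
Proposition~\ref{p:basic}\eqref{b4}.

\begin{teo}\label{t:steps}
Fix $L\ne0$ and metrics $\Y$ and $\Sigma$. For $\Theta\subset\RPP$,
consider the property
\begin{equation}\label{e:ratio}
\text{an admissible pair }(s\Y,t\Sigma)\text{ is strong}
\quad\Leftrightarrow\quad s/t\in\Theta.
\end{equation}
\begin{enumerate}
\item\label{t1} If $\HH$ and $\G$ are separable, every instance of
Problem~\ref{pro:main} satisfies \eqref{e:ratio} for some $G_\delta$ set
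$\Theta$.
\item\label{t2} If $\HH$ is infinite-dimensional, then for every
$G_\delta$ set $\Theta$ there is an instance satisfying \eqref{e:ratio},
in which $B$ is the normal cone to a closed hyperplane.
\end{enumerate}
\end{teo}

\begin{proof}
\ref{t1}: For $c>0$ small, the pairs
$(c\sqrt\theta\,\Y,c\,\Sigma/\sqrt\theta)$ are admissible for all
$\theta>0$, and they depend continuously on $\theta$. Apply
Proposition~\ref{p:basic}\eqref{b4} and Proposition~\ref{p:scale}.

\ref{t2}: The substitution
$(x,u)\mapsto(\Y^{-1/2}x,\Sigma^{-1/2}u)$ replaces $(A,B^{-1},L)$ by
\[
(\Y^{1/2}A\Y^{1/2},\ \Sigma^{1/2}B^{-1}\Sigma^{1/2},\
\Sigma^{1/2}L\Y^{1/2}),
\]
so we may assume that $\Y=\id$ and $\Sigma=\id$. Choose unit vectors
$b\in\G$ and $e_0\in\HH$ with $L^*b=\beta e_0$ and $\beta>0$. Extend
$e_0$ to an orthonormal sequence and identify its closed span with
$\ell^2$. Let $f$ be equal, on this subspace, to the function given by
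Theorem~\ref{t:core} for the set $\beta^{-2}\Theta$, and to $+\infty$
elsewhere. Let $P$ be the orthogonal projection onto $\R e_0$, set
$Q=\id-P$, and define
\[
B=N_{\{b\}^\perp},\qquad
a\in Ax\ \Leftrightarrow\ Qa+Px\in\partial f(Qx+Pa).
\]
The operator $A$ is a partial inverse of $\partial f$, so it is
maximally monotone \cite{Spingarn}. Moreover, $(0,0)\in\bm Z$.

Set $\omega_n=\scal{u_n}{b}$. Then \eqref{e:SDR} gives
$v_n=(\omega_n+t\beta\scal{x_n}{e_0})b$ and
\begin{equation}\label{e:red}
x_{n+1}=J_{sA}\big(x_n-st\beta^2Px_n-s\beta\omega_ne_0\big),\qquad
\omega_{n+1}=\omega_n+t\beta\scal{x_{n+1}}{e_0}.
\end{equation}
Thus $(x_n,u_n)$ converges strongly if and only if $(x_n,\omega_n)$
does. The recurrence \eqref{e:red} is SDR for the data $\G=\R$,
$B=N_{\{0\}}$, and $L=\beta\scal{\cdot}{e_0}$, for which admissibility
means $st\beta^2\le1$. By Proposition~\ref{p:scale}, applied to these
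data, we may multiply $s$ and $t$ by a common factor so that
$st\beta^2=1$.

In this case $a_n=(Qx_n-x_{n+1})/s-\beta\omega_ne_0\in Ax_{n+1}$.
Setting $p_n=Qx_n-\beta\omega_ne_0$ and $m=s/(t\beta^2)$, we deduce from
\eqref{e:red} that
\[
Qx_{n+1}+Pa_n=p_{n+1},\qquad
Qa_n+Px_{n+1}=s^{-1}(Q+mP)(p_n-p_{n+1}).
\]
Therefore $p_{n+1}=\prox_f^Wp_n$ with $W=s^{-1}(Q+mP)$, and $p_0$ is
arbitrary. Since $Px_{n+1}=(t\beta^2)^{-1}P(p_n-p_{n+1})$, the strong
convergence of $(x_n,\omega_n)$ is equivalent to that of $p_n$. By
Theorem~\ref{t:core}, it holds from every starting point if and only if
$m\in\beta^{-2}\Theta$, that is, $s/t\in\Theta$.
\end{proof}

We can now classify the admissible pairs.

\begin{teo}\label{t:class}
Suppose that $\HH$ and $\G$ are infinite-dimensional, fix $L\ne0$, and
let $(\Y,\Sigma)$ and $(\Y',\Sigma')$ be admissible. Consider the
implication
\begin{equation}\label{e:imp}
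(\Y,\Sigma)\text{ is strong}\quad\Rightarrow\quad
(\Y',\Sigma')\text{ is strong}.
\end{equation}
\begin{enumerate}
\item\label{k1} It holds for every convex instance of
Problem~\ref{pro:main} if and only if $(\Y',\Sigma')=(s\Y,t\Sigma)$ for
some $s,t>0$.
\item\label{k2} It holds for every instance of Problem~\ref{pro:main} if
and only if $(\Y',\Sigma')=(s\Y,s\Sigma)$ for some $s>0$.
\end{enumerate}
\end{teo}

\begin{proof}
Both conditions are sufficient by Proposition~\ref{p:scale}.

\ref{k1}: Let $W$ and $W'$ be non-proportional metrics on an
infinite-dimensional Hilbert space. We first construct a proper lower
semicontinuous convex function $f$, minimized at $0$, for which $W$ is
strong and $W'$ is not. The operator $S=W^{-1}W'$ is a metric for
$\scal{\cdot}{\cdot}_W$. Its spectrum is a compact subset of $\RPP$, so
there is $s>0$ such that every neighborhood of $s$ has an
infinite-dimensional spectral subspace. Since $S\ne s\,\id$, there is
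$e_0$ with $\|e_0\|_W=1$ and $m:=\|e_0\|_{W'}^2/s\ne1$.

Take $\varphi$ and $(\delta_i)_{i\ge1}$ from Theorem~\ref{t:core} with
$\Theta=\{1\}$. For $i\ge1$, choose $e_i$ in the spectral subspace of
$[s(1-\delta_i),s(1+\delta_i)]$, with $\|e_i\|_W=1$, and orthogonal to
$e_0,\ldots,e_{i-1}$ for both inner products. This is possible because
only finitely many linear conditions are imposed. Identify the closed
span of $(e_i)_{i\in\N}$ with $\ell^2$. There, the two inner products
are represented by $\id$ and by $s\diag(m,w_1,w_2,\ldots)$, with
$|w_i-1|\le\delta_i$. The function equal to $\varphi$ on this subspace
and to $+\infty$ elsewhere is the required $f$.

If $\Y$ and $\Y'$ are not proportional, apply this to $\Y^{-1}$ and
$(\Y')^{-1}$, and set $A=\partial f$ and $B=0$. Then \eqref{e:SDR}
becomes
\begin{equation}\label{e:ppa}
v_n=0,\qquad x_{n+1}=\prox_f^{\Y^{-1}}x_n,\qquad
u_{n+1}=\Sigma L(x_{n+1}-x_n).
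\end{equation}
If $\Sigma$ and $\Sigma'$ are not proportional, apply it to
$\Sigma^{-1}$ and $(\Sigma')^{-1}$, and set $A=N_{\{0\}}$ and
$B=\partial f^*$. Then $x_n=0$ for $n\ge1$, and
$u_{n+1}=\prox_f^{\Sigma^{-1}}u_n$ whenever $x_n=0$. In both cases the
problem is convex, $(0,0)\in\bm Z$, and \eqref{e:imp} fails.

\ref{k2}: By \ref{k1}, $(\Y',\Sigma')=(s\Y,t\Sigma)$ for some $s,t>0$.
Theorem~\ref{t:steps}\eqref{t2} with $\Theta=\{1\}$ forces $s=t$.
\end{proof}

A change of metrics can therefore restore strong convergence. Our next
result shows that this is not always possible.

\begin{prop}\label{p:none}
Suppose that $\HH$ is infinite-dimensional and fix $L\ne0$. There is a
convex instance of Problem~\ref{pro:main} for which no admissible pair
is strong.
\end{prop}

\begin{proof}
In view of \eqref{e:ppa}, it suffices to find
$\varphi\in\Gamma_0(\ell^2)$, minimized at $0$, for which no metric is
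strong. For $j=2^k+l$ with $0\le l<2^k$, set $\theta_j=l\pi/2^{k+1}$.
Let $D_j$ be the cone of the $x\in\ell^2$ with nonnegative coordinates
such that
\[
x(i)=0\ \text{ for }i<k\qquad\text{and}\qquad
x(k)\sin\theta_j\le x(k+1)\cos\theta_j.
\]
These cones decrease to $\{0\}$. Any $x\in D_j$ is brought into
$D_{j+1}$ by rotating $(x(k),x(k+1))$ through an angle of at most
$\pi/2^{k+1}$. Hence $d_{D_{j+1}}(x)\le\pi\|x\|/j$. Apply
Proposition~\ref{p:sim} with $h_j=d_{D_j}$, so that $S_j=D_j$.

Let $W$ be a metric and set $\kappa=\|W\|\|W^{-1}\|$. Let $x\in D_j$ and
$p=P_{D_{j+1}}^Wx$. For every $t\ge0$, we have
$\|R_{j+1}x-tp\|_W\le\|x-tp\|_W$. Letting $t\to+\infty$ gives
$\scal{R_{j+1}x}{p}_W\ge\scal{x}{p}_W=\|p\|_W^2$. Therefore
\[
\|R_{j+1}x\|_W^2\ge\|p\|_W^2=\|x\|_W^2-\|x-p\|_W^2
\ge(1-\kappa\pi^2/j^2)\|x\|_W^2.
\]
For $k$ large, the chain starting at $r_{2^k}=e_k$ is thus bounded away
from $0$. A strong limit would lie in $\bigcap_jD_j=\{0\}$, so there is
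none. We conclude by Proposition~\ref{p:sim}\eqref{s2}.
\end{proof}

For $L=\id$, Theorem~\ref{t:steps} becomes a statement on classical DRS.

\begin{cor}\label{c:DRS}
A set $\Theta\subset\RPP$ is a $G_\delta$ set if and only if there are
maximally monotone operators $A$ and $B$ on $\ell^2$, with $A+B$ having
a zero, such that $\Theta$ is the set of step-sizes $\tau$ for which
\begin{equation}\label{e:DRS}
z_{n+1}=z_n-J_{\tau A}z_n+J_{\tau B}(2J_{\tau A}z_n-z_n)
\end{equation}
converges strongly from every starting point.
\end{cor}

\begin{proof}
Take $L=\id$ and $(\Y,\Sigma)=(\tau\,\id,\tau^{-1}\id)$ in
\eqref{e:SDR}, and set $z_n=x_n-\tau v_n$. Then $(z_n)_{n\in\N}$
satisfies \eqref{e:DRS} \cite[Proposition~3.5]{BR}, and
\[
x_{n+1}=J_{\tau A}z_n,\qquad u_{n+1}=(x_{n+1}-z_n)/\tau.
\]
Conversely, these two formulas turn every orbit of \eqref{e:DRS} into an
orbit $((x_n,u_n))_{n\ge1}$ of \eqref{e:SDR}. Hence all orbits of
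\eqref{e:DRS} converge strongly if and only if the pair is strong. Its
ratio is $\tau^2$, and we apply Theorem~\ref{t:steps}.
\end{proof}

\begin{rem}
\begin{enumerate}
\item The examples in \cite{BuiC,BLW} show that DRS can fail to converge
strongly. Corollary~\ref{c:DRS} describes all the possible sets of
step-sizes for which this happens. Proposition~\ref{p:none} gives one
convex problem for which it happens under every admissible
preconditioning.
\item In Theorem~\ref{t:steps}\eqref{t2}, $B$ is a subdifferential.
Hence, in Proposition~\ref{p:scale}, it is not enough that one of the
two operators be a subdifferential.
\item For $\Y=\tau\,\id$ and $\Sigma=\sigma\,\id$, only the ratio
$\tau/\sigma$ matters. In particular, the limit case
$\tau\sigma\|L\|^2=1$ of \cite{BR,Condat} is strong exactly when the
interior cases with the same ratio are.
\end{enumerate}
\end{rem}

\section{Split ADMM}\label{s:admm}

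We now turn to the family of factorizations tested in
\cite[Section~5.2]{BR}.

\begin{pro}\label{pro:admm}
Let $f$ and $g$ be in $\Gamma_0(\ell^2)$ and let $M$ be a metric on
$\ell^2$. Minimize $g+f\circ M$, under the assumption that
$0\in\partial g(\hat p)+M\partial f(M\hat p)$ for some $\hat p$.
\end{pro}

With explicit factor $M^{1-\eta}$ and implicit factor $M^\eta$,
\cite[Algorithm~4.5]{BR} takes the following form.

\begin{algo}[SADMM]\label{alg:admm}
Let $\eta\in[0,1]$, let $\tau,\sigma>0$ satisfy
$\tau\sigma\|M^{1-\eta}\|^2\le1$, and let $p_0,q_0,x_0\in\ell^2$.
Iterate
\[
(\forall n\in\N)\quad
\left\lfloor
\begin{array}{l}
y_n=x_n+\tau(Mp_n-q_n)\\[1mm]
p_{n+1}=\argmin_{p}\big(g(p)+\frac1{2\sigma}
\|M^\eta(p-p_n)+\sigma M^{1-\eta}y_n\|^2\big)\\[1mm]
q_{n+1}=\prox_f^{\tau\id}(x_n/\tau+Mp_{n+1})\\[1mm]
x_{n+1}=x_n+\tau(Mp_{n+1}-q_{n+1}).
\end{array}
\right.
\]
\end{algo}

For $\eta=1$ and $\tau\sigma=1$ this is ADMM, and for $\eta=0$ it is the
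explicit method of \cite[Corollary~4.10]{BR}.

\begin{teo}\label{t:admm}
The following hold.
\begin{enumerate}
\item\label{a1} For every instance of Problem~\ref{pro:admm}, there is a
$G_\delta$ set $\Theta\subset[0,1]$ such that, for all permitted
$(\eta,\tau,\sigma)$, the sequence $((p_n,q_n,x_n))_{n\in\N}$ converges
strongly from every starting point if and only if $\eta\in\Theta$.
\item\label{a2} Every $G_\delta$ set $\Theta\subset[0,1]$ arises in this
way, with $M=\diag(2,1,1,\ldots)$, $f=0$, and $g$ Lipschitz with a
unique minimizer.
\end{enumerate}
\end{teo}

\begin{proof}
\ref{a1}: Set $A=\partial f^*$, $B=\partial g^*$, and $L=-M$. These data
do not depend on the parameters, and $\bm Z\ne\varnothing$ by
assumption. Set $\Y=\tau\,\id$ and $\Sigma=\sigma M^{-2\eta}$. This pair
is admissible exactly when $\tau\sigma\|M^{1-\eta}\|^2\le1$. Define
$u_n=p_n+\Sigma L(y_n-x_n)$. The optimality condition of the second step
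and Moreau's identity give
\[
p_{n+1}=J_{\Sigma B^{-1}}(u_n+\Sigma Lx_n),\qquad
x_{n+1}=J_{\Y A}(x_n-\Y L^*p_{n+1}).
\]
Since $y_{n+1}=2x_{n+1}-x_n$, we also have
$u_{n+1}=p_{n+1}+\Sigma L(x_{n+1}-x_n)$. This is \eqref{e:SDR} with
$v_n=p_{n+1}$. Every $(x_0,u_0)$ is obtained, by taking $p_0=u_0$ and
$q_0=Mp_0$. Moreover, $q_{n+1}=Mp_{n+1}-(x_{n+1}-x_n)/\tau$. Hence
Algorithm~\ref{alg:admm} converges strongly from every point if and only
if $(\Y,\Sigma)$ is strong. By Proposition~\ref{p:scale}, this depends
only on $\eta$. For small fixed $\tau$ and $\sigma$, the pair is
admissible for all $\eta\in[0,1]$ and depends continuously on $\eta$. We
conclude by Proposition~\ref{p:basic}\eqref{b4}.

\ref{a2}: Let $g$ be the function given by Theorem~\ref{t:core} for the
$G_\delta$ set $\{4^\eta\mid\eta\in\Theta\}$. Since $f=0$, we have
$x_n=y_n=0$ and $q_n=Mp_n$ for $n\ge2$. This holds for all $n$ if
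$x_0=0$ and $q_0=Mp_0$. For these indices, $p_{n+1}=\prox_g^Wp_n$ with
$W=\sigma^{-1}M^{2\eta}=\sigma^{-1}W_{4^\eta}$. The conclusion follows
from Theorem~\ref{t:core}.
\end{proof}

\begin{rem}
\begin{enumerate}
\item The choices $\Theta=\{1\}$ and $\Theta=\{0\}$ show that ADMM and
the explicit method do not inherit strong convergence from one another.
The choice $\Theta=\{1/2\}$ shows that a proper split can succeed when
both fail. Thus the factorization, whose effect on computing time is
observed in \cite[Section~5.2]{BR}, also affects the mode of
convergence.
\item The irrational points of $[0,1]$ form a $G_\delta$ set, while the
rational points do not, by Baire's theorem. This gives the last two
examples announced in the Introduction.
\item All our statements concern convergence from every starting point.
They do not compare individual orbits issued from the same point under
different metrics.
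\end{enumerate}
\end{rem}

\end{document}
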